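\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cited}{Theorem}
\renewcommand{\thecited}{\Alph{cited}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\GF}{\textsf{GF}(2)}

\begin{document}

\title[Recovery from Minors of Nearly Minimal Order]{Recovering a Magnitude-Symmetric Matrix from Principal Minors of Nearly Minimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a real matrix $K$ with $|K_{ij}|=|K_{ji}|$, let $\ell(K)$ be the least order up to which the principal minors determine all the others. We give a randomized polynomial-time algorithm that finds a matrix with the principal minors of $K$, querying only minors of order at most $\ell(K)+2$. No genericity is assumed. Unless $\mathsf{NP}=\mathsf{RP}$, this bound cannot be lowered to $\ell(K)+1$. For a class containing the generic matrices of Brunel and Urschel, we attain the order $\ell(K)$ exactly, deterministically and with at most $N^2-N+1$ queries. The previous guarantee for generic $N\times N$ matrices can exceed $\ell(K)$ by a factor of $N$.
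\end{abstract}

\maketitle

\section{Introduction}

A determinantal point process on $[N]=\{1,\dots,N\}$ with kernel $K$ is a random subset that contains each fixed set $S$ with probability $\det K_S$. Learning the kernel by the method of moments leads to the \emph{principal minor assignment problem}: given oracle access to the principal minors of an unknown matrix, find a matrix that has those minors. In this application the \emph{order} of the queried minors is a costly resource. The new information in a minor of order $k$ is a sum of products of $k$ entries, and it can be exponentially small in $k$.

For symmetric matrices, Rising, Kulesza and Taskar \cite{RKT} solved the problem in polynomial time. Urschel, Brunel, Moitra and Rigollet \cite{UBMR} then used minimal cycle bases to do so with minors of the least possible order.

Without symmetry, the main complication comes from cuts, that is, partitions of the indices for which both off-diagonal blocks have rank at most one. Loewy \cite{Loewy} described the matrices that share the principal minors of an irreducible matrix with no cut. Chatterjee, Ghosh, Gurjar and Raj \cite{CGGR} settled the case with cuts, using an operation of Al Ahmadieh \cite{Ahm}. More recently, Aravind et al.\ \cite{ACGGRS} recovered an arbitrary matrix from evaluations of $\det(K+Z)$ at diagonal matrices $Z$. Such evaluations involve minors of every order. They also showed that order four suffices for dense matrices with a rank-one extension property.

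Magnitude-symmetric matrices, those with $|K_{ij}|=|K_{ji}|$, arise as kernels of signed determinantal point processes. Brunel \cite{Brunel} treated dense generic ones. For sparse generic ones, Brunel and Urschel \cite[Theorem 1]{BU} proved that the least sufficient order is a graph invariant $\ell_+$, the simple cycle sparsity. Their algorithm \cite[Theorem 2]{BU} makes $O(N^2)$ queries of order at most $3\phi_G$. Here $\phi_G$ is the maximum, over pairs of edges in a block of the sparsity graph $G$, of the length of a shortest cycle through both. The two quantities can be far apart: a generic symmetric pentadiagonal matrix has $\ell_+=3$ and $\phi_G=N$. To reach $\ell_+$ their method would need a minimal basis of positive simple cycles. They left the complexity of computing one open, remarking that it may be NP-hard.

\subsection{Our contributions}

We determine how close an efficient algorithm can come to the least sufficient order $\ell(K)$.
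\begin{itemize}
\item For a class containing the generic matrices of \cite{BU}, order $\ell(K)=\ell_+$ is attained deterministically with at most $N^2-N+1$ queries (Theorem \ref{thm:generic}). This replaces $3\phi_G$ in \cite[Theorem 2]{BU} by the optimal value for every input.
\item For every magnitude-symmetric matrix, order $\ell(K)+2$ suffices in randomized polynomial time. Order $\ell(K)$ suffices unless $K$ contains one specific $4\times4$ configuration (Theorem \ref{thm:main}).
\item Unless $\mathsf{NP}=\mathsf{RP}$, order $\ell(K)+1$ does not suffice, even for matrices with entries in $\{0,\pm1\}$ (Theorem \ref{thm:hard}).
\end{itemize}
The general algorithm makes polynomially, rather than quadratically, many queries. We treat exact minors only.

Section \ref{sec:basic} studies cuts and four-cycles. Section \ref{sec:basis} computes a minimal basis of positive cycles, answering the question of \cite{BU}. Section \ref{sec:identify} contains the main structural result: outside one explicit family, if $K$ has a cut, then some cut can be certified by minors of order $\max\{4,\ell(K)\}+2$. The three theorems are proved in Section \ref{sec:alg}.

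\subsection{Notation and Definitions}

We mostly follow \cite{BU}. Throughout, $K\in\mathbb R^{N\times N}$ is magnitude-symmetric. We write $K_{S,T}$ for the submatrix with rows $S$ and columns $T$, and set $K_S=K_{S,S}$ and $\Delta_S=\Delta_S(K)=\det K_S$. Two matrices \emph{agree to order $L$} if they have the same $\Delta_S$ for all $|S|\le L$. They are \emph{equivalent} if they agree to order $N$. We let $\ell(K)$ be the least $L\ge2$ such that every magnitude-symmetric matrix agreeing with $K$ to order $L$ is equivalent to $K$. Thus, if $\ell(K)\ge3$, no algorithm can identify $K$ up to equivalence from minors of smaller order.

The \emph{charged graph} $G=([N],E,\epsilon)$ has an edge $ij$ whenever $i\ne j$ and $K_{ij}\neq0$, with charge $\epsilon_{ij}=\operatorname{sgn}(K_{ij}K_{ji})$. An edge set is \emph{positive} or \emph{negative} according to the product of its charges. Unlike in \cite{BU}, a \emph{cycle} is always simple. Edge sets are added by symmetric difference. The \emph{sign} of $F\subseteq E$ is
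$$s_K(F)=\prod_{ij\in F,\ i<j}\operatorname{sgn}K_{ij}.$$
Both charge and sign are multiplicative under addition.

A \emph{signing} is a magnitude-symmetric matrix agreeing with $K$ to order two, that is, having the same diagonal, magnitudes and charges. We identify the signings with $\GF^E$, so that prescribing the sign of a cycle is an affine equation.

A \emph{rescaling} is a map $K\mapsto D_1KD_2$, where $D_1,D_2$ are invertible diagonal matrices whose entries agree in magnitude. It preserves the charges of cycles, and it multiplies each $\Delta_S$ by a nonzero factor that is the same for all signings. A \emph{switching} is a rescaling with $D_1=D_2$ having entries $\pm1$. Switching preserves the sign of a cycle, and transposition multiplies that sign by the charge.

Arithmetic operations, comparisons and square roots have unit cost. For integer matrices the algorithms are also polynomial in the bit model.

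\section{Principal Minors, Cuts and Four-Cycles}\label{sec:basic}

As observed in \cite[Section 2]{BU}, the two orientations of a negative cycle cancel in the Leibniz expansion. For a positive cycle $C$, the product $\pi(C)$ of the entries along $C$ is the same in both directions. Given the minors of order at most two, knowing $\pi(C)$ is the same as knowing $s_K(C)$. For $|S|\ge3$, let $c_S$ be the sum of $\pi(C)$ over the positive cycles with vertex set $S$. Then
\begin{equation}\label{eq:sum}
\Delta_S=2(-1)^{|S|-1}c_S+p_S,
\end{equation}
where $p_S$ is a polynomial in the minors of order at most two and the $c_T$ with $T\subsetneq S$. In particular, signings that give the same signs to all positive cycles of length at most $L$ agree to order $L$.

A \emph{cut} is a set $P$ with $2\le|P|\le N-2$ such that $K_{P,\bar P}$ and $K_{\bar P,P}$ both have rank at most one. We use two known theorems.

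\begin{cited}[{\cite[Theorem 1]{Loewy}}]\label{thm:loewy}
Let $A$ be an irreducible $n\times n$ matrix over a field, with $n\ge4$ and no cut. If $B$ is equivalent to $A$, then $B$ or $B^T$ equals $DAD^{-1}$ for an invertible diagonal matrix $D$.
\end{cited}

\begin{cited}[{\cite[Theorem 1.1]{ACGGRS}}]\label{thm:box}
Let $A$ be an $n\times n$ matrix over a field with more than $n^6$ elements, in which square roots can be computed efficiently. Given black-box access to $\det(A+\operatorname{diag}(z_1,\dots,z_n))$, a matrix equivalent to $A$ can be found with high probability in randomized polynomial time.
\end{cited}

By Theorem \ref{thm:loewy}, if $N\ge4$, $G$ is connected and $K$ has no cut, then every matrix equivalent to $K$ has the same $\pi(C)$ as $K$ for every positive cycle $C$.

When there is a cut, we decompose along it as in \cite{CGGR,ACGGRS}. Let $P$ be a cut, and let $xy$ be an edge with $x\in P$ and $y\notin P$. Put $K^1=K_{P\cup y}$ and $K^2=K_{\bar P\cup x}$. Given signings $M^1,M^2$ of $K^1,K^2$, switch them so that both have $(x,y)$ entry $K_{xy}$. Let $M=M^1*M^2$ contain both as principal submatrices, with
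$$M_{ij}=M_{iy}M_{xj}/K_{xy},\qquad M_{ji}=M_{jx}M_{yi}/K_{yx}\qquad(i\in P,\ j\notin P).$$
Then $M$ is a signing of $K$ with cut $P$, and $K=K^1*K^2$.

\begin{lemma}\label{lm:cut}
If $M^1,M^2$ agree with $K^1,K^2$ to order $L\ge 2$, then $M^1*M^2$ agrees with $K$ to order $L$. Moreover, $\ell(K^1),\ell(K^2)\le\ell(K)$. Two signings with cut $P$ that agree to order $N-1$ are equivalent.
\end{lemma}

\begin{proof}
Let $S\subseteq P$ and $T\subseteq\bar P$ be nonempty. For any signing with cut $P$, taking a Schur complement and applying the rank-one determinant formula gives
$$\Delta_{S\cup T}=\Delta_S\Delta_T-\frac{(\Delta_{S\cup y}-\Delta_S\Delta_y)(\Delta_{T\cup x}-\Delta_T\Delta_x)}{K_{xy}K_{yx}}.$$
This proves the first and last claims. If $M^1$ agrees with $K^1$ to order $\ell(K)$, then $M^1*K^2$ is equivalent to $K$, so $M^1$ is equivalent to $K^1$. The same argument applies to $K^2$.
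\end{proof}

A \emph{square} is a positive four-cycle. We write $xy|hh'$, or equally $hh'|xy$, for the square $x\,h\,y\,h'\,x$. It is \emph{flat} if $K_{xh}K_{yh'}=K_{xh'}K_{yh}$. Any two disjoint edges across a cut lie on a flat square across that cut.

A quadruple of vertices, say $Q=\{1,2,3,4\}$, is \emph{skew} if it is a clique with four negative triangles. A rescaling then makes the off-diagonal part of $K_Q$ skew-symmetric. Put
$$t_1=K_{12}K_{34},\qquad t_2=-K_{13}K_{24},\qquad t_3=K_{14}K_{23}.$$
The three four-cycles on $Q$ are squares with $\pi=-t_it_j$, and such a square is flat exactly when $t_i+t_j=0$. The \emph{state} of $Q$ is the sign pattern of $(t_1,t_2,t_3)$ up to negation. There are four states. Prescribing the sign of one square leaves two of them, and every pair of states arises in this way. By \eqref{eq:sum}, two signings are equivalent on $Q$ exactly when they have the same $|t_1+t_2+t_3|$.

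We call $Q$ \emph{tight} if it is skew and the $t_i$ have equal magnitudes but are not all equal. Tightness is determined by the minors within $Q$.

A pair $xy$ is \emph{regular} if $K_{xy}K_{yx}=-1$. A set whose pairs are all regular is a tournament, with $x\to y$ when $K_{xy}=1$. The formulas for the $t_i$ give the following criterion.
\begin{equation}\label{eq:tour}
\parbox{0.82\textwidth}{If $v$ dominates the other three vertices of a four-vertex tournament, then the quadruple is tight if and only if those three do not form a directed triangle.}
\end{equation}

\begin{lemma}\label{lm:square}
Suppose that the minors within $Q=\{x,y,h,h'\}$ do not determine the sign of the square $xy|hh'$. Then $Q$ is skew, and $|K_{xy}K_{hh'}|$ equals $|K_{xh}K_{yh'}|$ or $|K_{xh'}K_{yh}|$. If these last two numbers are equal, then $Q$ is tight.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, there is a second square on $Q$. So $Q$ is a clique, its three four-cycles are positive, and its triangles all have the same charge. Positive triangles would determine the sign, so $Q$ is skew. The value $|t_1+t_2+t_3|$ is strictly largest in the state with three equal signs. The states in which $t_i$, respectively $t_j$, has the minority sign give the same value only if $|t_i|=|t_j|$. These two states differ on exactly the squares with $\pi=-t_it_k$ and $\pi=-t_jt_k$, where $k$ is the third index. Both claims follow.
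\end{proof}

We call $K$ \emph{circular} if $N\ge4$ and every quadruple is tight. The next lemma is essentially the known description of tournaments without diamonds \cite{BabaiCameron}.

\begin{lemma}\label{lm:circ}
If $K$ is circular, then all circular signings are equivalent, and one can be computed from the minors of order at most two.
\end{lemma}

\begin{proof}
Rescale so that the pair $23$ and all pairs $1w$ are regular. Tightness of $\{1,2,3,w\}$, and then of $\{1,2,w,w'\}$, shows that every pair is regular. Switch a circular signing so that vertex $1$ dominates all others. By \eqref{eq:tour}, its tournament is transitive. The skew-symmetric matrix of any transitive tournament has principal minors $1$ in even order and $0$ in odd order. Adding the same diagonal to equivalent matrices preserves equivalence. So any transitive tournament gives a solution.
\end{proof}

The following lemma is the source of the two extra orders in Theorem \ref{thm:main}. A \emph{detour} for $xy|hh'$ is an $x$--$y$ path with at least one inner vertex, such that no inner vertex is equal or adjacent to $h$ or $h'$.

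\begin{lemma}\label{lm:detour}
If $\{x,y,h,h'\}$ is tight and $xy|hh'$ has a detour with at most $L$ vertices, then the sign of $xy|hh'$ is determined by minors of order at most $L+2$. It can be computed from them in polynomial time.
\end{lemma}

\begin{proof}
Find a shortest detour $\Pi$ by breadth-first search, and let $X=V(\Pi)\cup\{h,h'\}$. The inner vertices of $\Pi$ have degree two in $G[X]$.

Suppose that the cycle $\Pi+xy$ is negative. Closing $\Pi$ through $h$ or through $h'$ gives two positive cycles, each the only cycle spanning its vertex set. By \eqref{eq:sum} their signs are determined, and their sum is $xy|hh'$.

Suppose that $\Pi+xy$ is positive. The cycles spanning $X$ close $\Pi$ by $y\,h\,h'\,x$ or by $y\,h'\,h\,x$, and both are positive. After rescaling the quadruple to be regular, $c_X$ is a nonzero multiple of $K_{xh}K_{yh'}-K_{xh'}K_{yh}$. So $c_X=0$ exactly when the square is flat, which determines its sign.

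Only nine subsets of $X$ are spanned by cycles, and $K_X$ has sixteen signings up to switching. Query these nine minors and choose a signing that matches them. By \eqref{eq:sum}, it is equivalent to $K_X$.
\end{proof}

\section{Computing a Minimal Basis of Positive Cycles}\label{sec:basis}

We follow de Pina's method \cite{dePina}, which here calls for a shortest cycle subject to two parity constraints. A randomized algorithm for such constraints is given in \cite{BDFGK}. For our case there is a short deterministic reduction to disjoint paths. As in work on group-labeled graphs \cite{IY}, we measure labels against a shortest-path tree.

Give the edges positive lengths $w$ such that distinct edge sets have distinct lengths. Give them labels $\lambda$ in $\mathbb Z_2^2=\{0,a,b,c\}$, and label an edge set by the sum of its labels. Adding one group element to all edges at a vertex does not change the label of any cycle. In this way the labels can be made to vanish on any given tree.

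\begin{lemma}\label{lm:two}
Let $C$ be the shortest cycle with label $a$. Let $T$ be the shortest-path tree from a vertex $u$ of $C$, and suppose that $\lambda$ vanishes on $T$. Then either $C$ is a fundamental cycle of $T$, or $C$ has exactly two edges with nonzero label, one labeled $b$ and one labeled $c$.
\end{lemma}

\begin{proof}
The fundamental cycle of an edge of $C$ is no longer than $C$. So if an edge of $C$ has label $a$, its fundamental cycle is $C$. Assume that none does. Then $b$ and $c$ each occur an odd number of times on $C$. Deleting these edges leaves an even number of paths, which we call \emph{segments}. Color the segments alternately even and odd. We must show that there are only two.

An \emph{ear} is a subpath of a path of $T$ from $u$, with both ends on $C$ but with no edge or inner vertex on $C$. Being a shortest path, an ear is shorter than both arcs of $C$ between its ends. It therefore forms two cycles shorter than $C$, whose labels sum to $a$. These labels must be $b$ and $c$, so the ends of an ear have opposite colors. Orient $C$. For an ear $R$, let $\theta(R)\in\{b,c\}$ be the label of the arc running forward from its even end to its odd end.

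We claim that $\theta$ is constant. Suppose that ears $R,R'$ each have an end on an arc $I\subseteq T$ of $C$, possibly a single vertex, and that their other ends $p,p'$ are distinct. Let $J$ be the arc between $p$ and $p'$ that avoids $I$. Then $\lambda(J)=\theta(R)+\theta(R')$. The tree path $T[p,p']$ lies in $R\cup I\cup R'$, so together with $J$ it forms a cycle other than $C$, with label $\lambda(J)$. Hence $\theta(R)=\theta(R')$ whenever
\begin{equation}\label{eq:ear}
w(T[p,p'])\le w(C)-w(J).
\end{equation}
If $R,R'$ are consecutive ears on a path from $u$, let $I$ be the part of that path between them. Then \eqref{eq:ear} holds because $T[p,p']$ is a shortest path. If $R\ne R'$ are each the first ear on a path from $u$, let $I$ be the union of the paths from $u$ to them. Then \eqref{eq:ear} holds because the arc complementary to $J$ passes through $u$. These two cases prove the claim.

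Consequently, no two ears have their ends in four distinct segments whose colors alternate around $C$. Indeed, such ears would be disjoint, since ears that share an inner vertex share their end nearer to $u$. They would cut off two disjoint arcs with the same label. Replacing both arcs by the ears would give a shorter cycle with label $a$.

Since $T$ reaches all of $C$, the ears connect the segments. Start with two segments joined by an ear, and repeatedly add a segment joined to one already chosen. We show that, among the chosen segments, those of each color stay consecutive around $C$. By symmetry, suppose that a new odd segment $O$ violates this. The cyclic order is then
$$E_1,\dots,E_i,\ O,\ E_{i+1},\dots,E_k,\ O_1,\dots,O_m,\qquad 1\le i<k,$$
where the $E$'s are even and the $O$'s are odd. By reflection, assume that $O$ is joined to some $E_j$ with $j\le i$. Since $E_k$ is joined to one of $O_1,\dots,O_m$, we obtain two alternating ears, a contradiction. Once all segments are chosen, the colors are both consecutive and alternating. So there are two segments.
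\end{proof}

\begin{proposition}\label{prop:basis}
For any charged graph, one can compute in deterministic polynomial time linearly independent positive cycles $C_1,\dots,C_d$, with $|C_1|\le\dots\le|C_d|$, such that every positive cycle $C$ is a sum of cycles $C_i$ with $|C_i|\le|C|$.
\end{proposition}

\begin{proof}
Give the $j$th edge length $1+2^{-j}$. To find the shortest cycle with label $a$, try every $u$ and normalize the labels as in Lemma \ref{lm:two}. List the fundamental cycles with label $a$. For each pair of edges labeled $b$ and $c$, also list the shortest cycle through both whose other edges have label $0$. This is a shortest pair of internally disjoint paths between the midpoints of the two edges, which can be computed in polynomial time \cite{Suurballe}. All listed cycles have label $a$, and by Lemma \ref{lm:two} the shortest cycle with that label is listed.

Call a positive cycle \emph{essential} if it is not a sum of positive cycles of smaller $w$-length. The essential cycles are independent, since the longest member of a dependency is a sum of shorter ones. By induction, every positive cycle is a sum of essential cycles no longer than itself. It therefore suffices to find all essential cycles.

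Given some of them, compute a basis of their orthogonal complement in $\GF^E$. For each basis vector $f$, find the shortest positive cycle $C$ with $\langle f,C\rangle=1$. This is the problem above, with the charge and $f$ as the two coordinates of the label. Any cycle found is new, and it is essential because all shorter positive cycles are orthogonal to $f$. If none is found, the current cycles span every positive cycle, and we are done.
\end{proof}

This basis is minimal in the sense of \cite{BU}. The \emph{simple cycle sparsity} is $\ell_+=|C_d|$, with $\ell_+=2$ if $d=0$. We need one more fact, which is close to \cite[Lemma 1]{BU}.

\begin{lemma}\label{lm:chords}
Let $C$ be a positive cycle of length $k\ge5$. Every positive cycle in $G[V(C)]$ lies in the span of $C$ and the positive cycles of length less than $k$.
\end{lemma}

\begin{proof}
A chord forms two shorter cycles with $C$, of equal charge. Call the chord bad if they are negative. A cycle in $G[V(C)]$ is positive exactly when it uses an even number of bad chords. A chord that is not bad can be removed by adding a positive cycle shorter than $C$ with no other chord. So can any two bad chords. If they do not cross, use the cycle bounded by both. If they cross, two cycles use exactly these chords, and their lengths sum to $k+4<2k$. After all chords are removed, what remains is $\emptyset$ or $C$.
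\end{proof}

\section{Identifying a Cut using Minors of Nearly Minimal Order}\label{sec:identify}

Fix a \emph{level} $L\ge4$. The \emph{known} squares of $K$ form the least family closed under the following two rules.
\begin{enumerate}[(R1)]
\item A square on a tight quadruple is known if it has a detour with at most $L$ vertices.
\item Let $|Y|\le6$. Consider the signings of $K_Y$ that are equivalent to $K_Y$ and give the known squares in $G[Y]$ their signs in $K$. A square in $G[Y]$ is known if it has the same sign in all of them.
\end{enumerate}
By Lemma \ref{lm:detour} and exhaustive search, the known squares and their signs can be computed in polynomial time from minors of order at most $L+2$. By induction, a known square has the same sign in every signing equivalent to $K$. Rescaling does not change which squares are known.

Rule (R2) implies \emph{transitivity}: if $xy|hh'$ and $yz|hh'$ are known, then so is their sum $xz|hh'$. We count the degenerate symbol $xx|hh'$ as known.

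A quadruple is \emph{free} if it is tight and none of its squares is known. A cut $P$ is \emph{visible} if every square $xy|hh'$ with $x,y\in P$ and $h,h'\notin P$ is known. A visible cut is a cut of every signing that has the correct signs on the known squares.

We first show that a free quadruple forces a rigid structure. The statement is in the spirit of Gallai's decomposition \cite{Gallai} and its analogues for tournaments and skew-symmetric matrices \cite{BILT,BC}. Here the decomposition must also be certified by known squares.

\begin{lemma}\label{lm:ring}
Suppose that $K$ has a free quadruple. Then, after rescaling, there are disjoint nonempty sets $A_1,\dots,A_r$, with $r\ge4$ and union $W$, such that
\begin{enumerate}[(i)]
\item $K_{xy}=1=-K_{yx}$ whenever $x\in A_i$, $y\in A_j$ and $i<j$;
\item $xy|hh'$ is known whenever $x,y\in A_i$ and $h,h'\in W\setminus A_i$;
\item if a path between two different sets $A_i$ has inner vertices, all outside $W$, then it has more than $L$ vertices.
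\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\{1,2,3,4\}$ be free, and rescale so that its pairs are regular. Let $W\supseteq Q$ be the set of vertices with at least two neighbors in $Q$. We repeatedly use a consequence of Lemma \ref{lm:square}: a square with four regular edges is known unless its quadruple is tight.

\medskip\noindent{\bf Step 1:} Rescale $W$.

Let $w\in W\setminus Q$, and put $\mu_i=K_{wi}K_{iw}$ for $i\in Q$. At least three of the $\mu_i$ are nonzero, since otherwise $w$ gives a detour for a square on $Q$. Suppose that $\mu_i\mu_j>0$, where $Q=\{i,j,h,h'\}$. Then $ij|wh$ and $ij|wh'$ are squares. By transitivity one of them, say the first, is not known. Lemma \ref{lm:square} then gives $\mu_h\in\{\mu_i,\mu_j\}$.

Some two of the nonzero $\mu_i$ have the same sign, so some two are equal. Applying the argument to those two shows that three are equal. Rescale $w$ so that it is regular to at least three vertices of $Q$.

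\medskip\noindent{\bf Step 2:} Group $W$ into clusters.

Let $H$ be the graph on $[N]$ whose edges are the non-regular pairs in $W$ (including non-edges of $G$) and the edges of $G$ with an end outside $W$. It has no edge within $Q$, and every vertex has at most one $H$-neighbor in $Q$. A walk in $H$ is \emph{admissible} if it never has more than $L-2$ consecutive vertices outside $W$. Being joined by an admissible walk is an equivalence relation on $W$. Call its classes \emph{clusters}.

Suppose that an admissible walk joins $x,y\in W$. Let $hh'$ be a regular pair in $W$, neither vertex of which lies on the walk or is $H$-adjacent to it. We claim that $xy|hh'$ is known. By transitivity, assume that $x\neq y$ and that no inner vertex of the walk is in $W$. The square has four regular edges, so we may assume that its quadruple is tight. Then $xy$ is regular too, so the walk is not a single edge. It therefore contains a detour with at most $L$ vertices, and (R1) applies.

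It follows that no cluster contains two vertices of $Q$. Otherwise, take a shortest admissible walk between distinct vertices of $Q$, say $1$ and $2$. It has at least two inner vertices. By minimality, none of them is equal or $H$-adjacent to $3$ or $4$. So $12|34$ is known, a contradiction.

Finally, $xy|hh'$ is known whenever $x,y$ lie in a cluster and $h,h'\in W$ lie outside it. If $hh'$ is regular, this is the claim above. If not, then $h,h'$ share a cluster. Choose $q\in Q$ outside both clusters, and apply transitivity to $xy|hq$ and $xy|qh'$.

\medskip\noindent{\bf Step 3:} Define the sets $A_i$.

Call a union of clusters $B$ \emph{settled} if $xy|hh'$ is known for all $x,y\in B$ and $h,h'\in W\setminus B$. Clusters are settled. So are complements in $W$ of settled sets and, by transitivity, unions of two intersecting settled sets. Since $Q$ is free, no settled set has exactly two vertices in $Q$.

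Call a settled set \emph{small} if it has at most one vertex in $Q$. The union of two intersecting small sets is then small. Hence the maximal small sets $A_1,\dots,A_r$, which we call \emph{parts}, partition $W$, and $r\ge4$. Properties (ii) and (iii) hold, and pairs from different parts are regular. Since a settled set or its complement is small, maximality gives:
\begin{equation}\label{eq:max}
\text{no union of $k$ parts with $2\le k\le r-2$ is settled.}
\end{equation}

\medskip\noindent{\bf Step 4:} For each part $A$, the matrix $K_{A,W\setminus A}$ has rank one.

Fix distinct $x,y\in A$, and put $\sigma(v)=K_{xv}K_{yv}\in\{\pm1\}$ for $v\in W\setminus A$. We must show that $\sigma$ is constant. Switching changes $\sigma$ only by a global sign. Let $A'\neq A$ be a part, let $z,z'\in A'$ (possibly equal), and let $h,h'\in W\setminus(A\cup A')$. We claim that
\begin{equation}\label{eq:sigma}
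xz|hh'\text{ is not known}\quad\Longrightarrow\quad\sigma(z)=\sigma(z')\in\{\sigma(h),\sigma(h')\}.
\end{equation}

Let $u$ range over $\{x,y\}$ and $u'$ over $\{z,z'\}$. By transitivity, no square $uu'|hh'$ is known. So each quadruple $\{u,u',h,h'\}$ is tight, and $hh'$ is regular. Let $Y=\{x,y,z,z',h,h'\}$. By (R2), some signing $M$ equivalent to $K_Y$ agrees with $K$ on the known squares but not on $xz|hh'$. Switch both matrices so that $h$ dominates the rest of $Y$, and put $\tau_{ij}=M_{ij}/K_{ij}$ on regular pairs. The known squares $xy|hv$ and $zz'|hv$ show that there are $\alpha,\beta\in\{\pm1\}$ with
$$\tau_{uh'}=\alpha,\qquad\tau_{u'h'}=-\alpha,\qquad\tau_{uu'}=\beta\qquad\text{for all }u,u'.$$
If $K_{uh'}\ne K_{u'h'}$, then \eqref{eq:tour} gives $K_{uu'}=K_{uh'}$. If $K_{uh'}=K_{u'h'}$, then $M_{uh'}\neq M_{u'h'}$, and \eqref{eq:tour} applied to $M$ gives $K_{uu'}=\alpha\beta K_{uh'}$. So if $\alpha\beta=1$, then $K_{uu'}=K_{uh'}$ for all $u,u'$, and $\sigma(u')=\sigma(h')$. If $\alpha\beta=-1$, then $K_{uu'}=-K_{u'h'}$ for all $u,u'$, and $\sigma(u')=1=\sigma(h)$. This proves \eqref{eq:sigma}.

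By \eqref{eq:max}, the set $A\cup A'$ is not settled. By transitivity, there are then $h,h'$ outside it such that $xz|hh'$ is not known for any $z\in A'$. So $\sigma$ is constant on each part $A'$.

Suppose that $\sigma$ takes both values, on sets $O^+$ and $O^-$. For $h,h'\in O^+$, the square $xz|hh'$ is known for $z\in A$ by (ii), and for $z\in O^-$ by \eqref{eq:sigma}. By transitivity $O^+$ is settled, and likewise $O^-$. By \eqref{eq:max}, each is a single part. Then $r=3$, a contradiction.

After switching within the parts, there is therefore an $r\times r$ tournament matrix $\Theta$ with $K_{xy}=\Theta_{ij}$ for all $x\in A_i$, $y\in A_j$ and $i\ne j$.

\medskip\noindent{\bf Step 5:} The tournament $\Theta$ can be switched to be transitive.

Let $V$ contain one vertex from each part. By \eqref{eq:tour}, it suffices to show that every quadruple in $V$ is tight. Suppose that $v,w$ lie in one that is not. Join $x,y\in V\setminus\{v,w\}$ when $\{v,w,x,y\}$ is not tight, and let $F$ be a component of this graph with at least two vertices.

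Let $x,y\in F$ be joined, and let $z\in V\setminus F$ with $z\neq v$. We show that $xy|vz$ is known. This is clear if $\{v,x,y,z\}$ is not tight, which covers the case $z=w$. Otherwise, take any signing equivalent to $K$ on $\{v,w,x,y,z\}$, switched so that $v$ dominates the other four vertices. By \eqref{eq:tour}, the vertices $w,x,y$ form a directed triangle, and $z$ forms no directed triangle with two of them. So $z$ dominates all three or is dominated by all three. In both cases $xy|vz$ is flat, and (R2) applies.

By transitivity, $xy|zz'$ is known for all $x,y\in F$ and $z,z'\in V\setminus F$. By (ii) and transitivity, each of these four vertices may be replaced by any vertex of its part. So the union of the parts meeting $F$ is settled, contradicting \eqref{eq:max}.

Switching whole parts and renumbering them now gives (i).
\end{proof}

\begin{proposition}\label{prop:visible}
Let $G$ be connected and $L\ge\max\{4,\ell(K)\}$. If $K$ is not circular and has no visible cut, then $K$ has no free quadruple and no cut.
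\end{proposition}

\begin{proof}
Suppose that there is a free quadruple, and apply Lemma \ref{lm:ring}. Let $G'$ be $G$ without the edges between different parts. Write $K=B+U\Theta U^T$, where the columns of $U$ are the indicator vectors of the parts, $\Theta$ is a transitive tournament matrix, and $B$ has sparsity graph $G'$.

Suppose first that no component of $G'$ meets two parts. Let $P_i$ be the union of the components meeting $A_i$. Since $G$ is connected, the $P_i$ partition $[N]$. If all are singletons, then $K$ is circular. Any $P_i$ with at least two vertices is a visible cut, by (i) and (ii). Both cases are excluded.

So we may take a shortest path $\Pi$ in $G'$ between different parts, with ends $x,y$. Its inner vertices lie outside $W$, so by (iii) it has more than $L$ vertices. Choose $h,h'$ in two further parts. By minimality, no inner vertex of $\Pi$ is adjacent to $h$ or $h'$, so $\Pi$ is a detour for $xy|hh'$. This square is flat if the four parts are ordered as $x,y,h,h'$, and it is not flat if they are ordered as $x,h,y,h'$. Hence there is a transitive tournament matrix $\Theta'$ such that the signing $K'=B+U\Theta'U^T$ gives the square the opposite sign to $K$. By Lemma \ref{lm:detour}, $K'$ is not equivalent to $K$.

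Now let $|S|\le L$, and let $\tilde U$ consist of the rows of $U$ indexed by $S$. If $B_S$ is invertible, then
$$\Delta_S(K)=\det B_S\cdot\det\big(I+\Theta\,\tilde U^TB_S^{-1}\tilde U\big).$$
No component of $G'[S]$ meets two parts, so $\tilde U^TB_S^{-1}\tilde U$ is diagonal. The right side thus depends on $\Theta$ only through its principal minors, which equal those of $\Theta'$. Perturbing the diagonal removes the invertibility assumption. So $K'$ agrees with $K$ to order $L\ge\ell(K)$, a contradiction. Hence there is no free quadruple.

Finally, suppose that $P$ is a cut. It is not visible, so some square $xy|hh'$ with $x,y\in P$ and $h,h'\notin P$ is not known. This square is flat, so its quadruple is tight by Lemma \ref{lm:square}. Decompose $K$ using the edge $xh$, and put $M=K^1*(K^2)^T$. This is the cut-transpose of \cite{Ahm,CGGR}, and it is equivalent to $K$ by Lemma \ref{lm:cut}. It keeps the signs of $xy|hh'$ and of the triangle $xyh$, and it reverses the sign of the negative triangle $xhh'$. It therefore reverses the other two squares on the quadruple, so they are not known either. The quadruple is free, a contradiction.
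\end{proof}

\section{Efficient Recovery and its Limits}\label{sec:alg}

\subsection{A Deterministic Algorithm of Minimal Order}

The first half of the genericity condition in \cite{BU} requires $|K_{xh}K_{yh'}|\neq|K_{xh'}K_{yh}|$ on every four-cycle. The following hypothesis is weaker.

\begin{theorem}\label{thm:generic}
Suppose that $K$ has no flat square. Then $\ell(K)=\ell_+$. A signing equivalent to $K$ can be computed in deterministic polynomial time from at most $N^2-N+1$ principal minors, all of order at most $\ell(K)$.
\end{theorem}

\begin{proof}
Query the minors of order at most two, compute the cycles of Proposition \ref{prop:basis}, and query each $\Delta_{V(C_i)}$. Since $d\le\binom{N-1}2$, this makes at most $N^2-N+1$ queries.

Let $X=V(C_i)$ and $k=|X|$. We first note that
\begin{equation}\label{eq:rigid}
\text{a signing equivalent to $K$ on $X$ gives $C_i$ the sign $s_K(C_i)$.}
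\end{equation}
For $k=3$, this follows from \eqref{eq:sum}. For $k\ge4$, a cut of $K_X$ would be crossed by two disjoint edges of $C_i$, giving a flat square. So $K_X$ has no cut, and Theorem \ref{thm:loewy} applies.

We find the signs $s_K(C_i)$ in order. The earlier ones give the signs of all positive cycles shorter than $k$, and hence all minors of order less than $k$. If $k\le4$, try all signings of $K_X$ and use \eqref{eq:rigid}. If $k\ge5$, solve for two signings that have the correct signs on $C_1,\dots,C_{i-1}$ and opposite signs on $C_i$. Both agree with $K$ to order $k-1$. The one with the correct sign on $C_i$ has the correct $\Delta_X$, by Lemma \ref{lm:chords}. The other does not, by \eqref{eq:rigid}. At the end, output any signing with the correct signs on all the $C_i$.

By \eqref{eq:rigid}, we have $\ell(K)\le\ell_+$. If $d\geq1$, reversing the sign of $C_d$ alone gives a signing that agrees with $K$ to order $\ell_+-1$ but is not equivalent to it. So $\ell(K)=\ell_+$, as in \cite[Theorem 1]{BU}.
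\end{proof}

\subsection{An Algorithm for All Magnitude-Symmetric Matrices}

The algorithm is not given $\ell(K)$. It raises the level only when Proposition \ref{prop:visible} shows that the current level is below $\ell(K)$. There are four steps.

\medskip\noindent{\bf Step 1:} Compute $G$, and set $L=4$.

If $N\le3$, try all signings. If $G$ is disconnected, treat each component separately. The invariant $\ell$ of a component is at most $\ell(K)$.

\medskip\noindent{\bf Step 2:} Compute the known squares at level $L$, and look for a cut.

If $K$ is circular, finish by Lemma \ref{lm:circ}. Otherwise, search for a cut by a closure argument, as in \cite{Cunningham,ACGGRS}. For each ordered pair $(x,y)$ of adjacent vertices, form a digraph on $[N]\setminus\{x,y\}$. It has an arc $i\to j$, for $i\ne j$, unless $K_{ij}=K_{iy}K_{xj}=0$ or $xi|yj$ is a known flat square. A nonempty proper vertex subset with no outgoing arc becomes a cut of $K$ when $x$ is added, and every visible cut arises in this way. Testing strong connectivity therefore finds a cut whenever there is a visible one.

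If a cut is found, recover $K^1$ and $K^2$ recursively, and combine the results by Lemma \ref{lm:cut}. If none is found and there is a free quadruple, increase $L$ by one and repeat Step 2. Otherwise, continue.

\medskip\noindent{\bf Step 3:} Find an affine space $\A\ni K$ of signings that agree to order $L$.

Start with the signings that have the correct signs on the positive triangles and the known squares. While some minor of order at most $L$ is not constant on $\A$, shrink $\A$ using Lemma \ref{lm:refine} below.

\medskip\noindent{\bf Step 4:} Output a matrix or raise the level.

If every cycle of Proposition \ref{prop:basis} has constant sign on $\A$, output any member of $\A$. Otherwise, increase $L$ by one and return to Step 2.

\begin{lemma}\label{lm:refine}
In Step 3, one can decide in randomized polynomial time whether all minors of order at most $L$ are constant on $\A$. If they are not, one query of order at most $L$ suffices to find a proper affine subspace of $\A$ containing $K$. The error probability can be made exponentially small.
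\end{lemma}

\begin{proof}
We first check that the members of $\A$ agree to order four. On a quadruple that is not skew, all squares are known by Lemma \ref{lm:square}. A skew quadruple is not free, so at most two of its states are compatible with its minors and known squares. If there is one, all its squares are known. If there are two, the square on which they agree is known by (R2), and its sign excludes the other two states. In each case the minor of the quadruple is constant on $\A$.

Let $X$ be a smallest set with $\Delta_X$ not constant on $\A$, and suppose that $|X|\le L$. Then $|X|\ge5$ and $G[X]$ is connected. We claim that $M_X$ has no cut when $M=K$, and also for every $M\in\A$ when $|X|\ge7$.

In both cases, the known squares of the matrix $M_X$ have constant signs on $\A$. For $M=K$, they are known squares of $K$. For $|X|\ge7$, those given by (R1) are again known squares of $K$. Those given by (R2) have constant signs by induction, because all members of $\A$ agree to order six. So a visible cut of $M_X$ would be a cut of every member of $\A$ restricted to $X$, and $\Delta_X$ would be constant by Lemma \ref{lm:cut}. If $M_X$ were circular, then $\Delta_X$ would be constant by Lemma \ref{lm:circ}. Since $\ell(M_X)\le|X|\le L$, Proposition \ref{prop:visible} proves the claim.

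Next we find $X$. Sets of size at most six are checked by listing the restrictions of $\A$ to them. For larger sets, take $M^0,\dots,M^m$ affinely spanning $\A$. By the claim and Theorem \ref{thm:loewy}, the members with $\Delta_X=\Delta_X(M^0)$ are exactly those that agree with $M^0$ on the positive cycles of $G[X]$. They form a proper affine subspace, which must omit some $M^i$. It therefore suffices to find a term of least degree in $t$ among the polynomials
$$\det(I+tZM^i)-\det(I+tZM^0)=\sum_St^{|S|}\big(\Delta_S(M^i)-\Delta_S(M^0)\big)\prod_{j\in S}z_j,$$
where $Z=\operatorname{diag}(z_1,\dots,z_N)$. The coefficient of $t^k$ can be evaluated by interpolation and tested for vanishing at random points \cite{Schwartz}. If these coefficients vanish for all $k\le L$, there is no such $X$. Otherwise, take a nonzero coefficient with $k$ least. Set the variables to zero one at a time, whenever the coefficient remains nonzero. The surviving variables form a suitable set $X$.

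Now query $\Delta_X(K)$. Since $K$ and $M^0$ have the same minors on the proper subsets of $X$,
$$\det(K_X+Z_X)=\det(M^0_X+Z_X)+\Delta_X(K)-\Delta_X(M^0).$$
We can evaluate the right side, so Theorem \ref{thm:box} yields a matrix equivalent to $K_X$. Its error can be reduced by checking the output at random points and repeating. As $K_X$ has no cut, Theorem \ref{thm:loewy} lets us read off $s_K(C)$ for a basis of the positive cycles of $G[X]$. Imposing these signs makes $\Delta_X$ constant, so it gives a proper subspace of $\A$ containing $K$.
\end{proof}

For an integer matrix, Theorem \ref{thm:box} may be applied modulo a prime larger than $N^6$ and $2\max K_{ij}^2$. This preserves the graph, the absence of cuts and the distinction between signs, and it keeps the bit complexity polynomial.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm with the following guarantee for every magnitude-symmetric matrix $K$. With probability at least $1-2^{-N}$, it outputs a signing equivalent to $K$ and queries only minors of order at most $\ell(K)+2$. If $K$ has no tight quadruple, the bound improves to $\ell(K)$.
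\end{theorem}

\begin{proof}
Assume that no randomized subroutine fails. Every output is correct, by Lemmas \ref{lm:cut} and \ref{lm:circ} and because $K\in\A$.

Suppose that $L\ge\max\{4,\ell(K)\}$ and that Step 2 neither finishes nor recurses. By Proposition \ref{prop:visible}, $K$ has no free quadruple and no cut, so Step 3 is reached. After that step, all members of $\A$ agree with $K$ to order $L$, so they are equivalent to $K$. By Theorem \ref{thm:loewy}, Step 4 then stops. Since $\ell(K^1),\ell(K^2)\le\ell(K)$, the level never exceeds $\max\{4,\ell(K)\}$ in any recursive call. All queries thus have order at most $\max\{4,\ell(K)\}+2$.

The sizes $N_1,N_2\ge3$ of $K^1,K^2$ satisfy $(N_1-2)+(N_2-2)=N-2$, so there are $O(N)$ calls. Each uses at most $N$ levels, and each level has at most $|E|$ refinements. We abort if these limits are exceeded. The running time is polynomial, and a union bound gives the error probability.

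If the minors of order at most four show no tight quadruple, use (R2) only with $|Y|=4$. Rule (R1) never applies, and there is no free quadruple. By Lemma \ref{lm:square} every cut is still visible, so Proposition \ref{prop:visible} holds trivially. The rest of the analysis is unchanged, and level $L$ now needs only order $L$.

It remains to treat $\ell(K)\le3$. Begin by querying the minors of order at most two and those of the positive triangles. The latter exist only if $\ell(K)\ge3$. This gives the affine space of signings that agree with $K$ to order three. Whenever a minor of order at most six is needed, first check whether it is constant on this space. If so, use its value without a query. When $\ell(K)\le3$, every minor the algorithm needs is obtained in this way.
\end{proof}

\subsection{One Extra Order is Not Enough}

The minors of a tight quadruple say only that three signs are not all equal. We use this to encode satisfiability. In this subsection, time is measured in the bit model.

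\begin{theorem}\label{thm:hard}
Fix $L\ge4$, and consider the magnitude-symmetric matrices $K$ with entries in $\{0,\pm1\}$ and $\ell(K)\le L$. Suppose that a randomized polynomial-time algorithm, with probability at least $2/3$ on each such $K$, outputs an equivalent signing and queries only minors of order at most $L+1$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

\begin{proof}
By Valiant and Vazirani \cite{VV}, it suffices to find, in randomized polynomial time, the satisfying input of a Boolean circuit that has exactly one. We encode a circuit of AND and NOT gates by \emph{clauses}, each requiring three literals with values $\pm1$ to be not all equal. Introduce a variable $t$ standing for ``true.'' Encode a gate $z=x\wedge y$ by $(z,-x,t)$, $(z,-y,t)$ and $(x,y,-z)$, and encode the output $z$ by $(z,z,-t)$. The resulting formula has exactly two solutions, $\pm\xi^*$.

\medskip\noindent\emph{Construction.} For each assignment $\xi$ we define a matrix $K^\xi$ with zero diagonal. The graph $G_0$ has a vertex $o$ and, for each clause, three new vertices forming a clique with $o$. Orient the triangle on these three vertices cyclically, and assign the three literals of the clause to its arcs. On $G_0$ the matrix is skew-symmetric, with $K^\xi_{ov}=1$ and with $K^\xi_{uv}$ equal to the value of the literal on the arc $uv$. By \eqref{eq:tour}, a clause is satisfied exactly when its quadruple is tight.

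For any two distinct arcs $uv,u'v'$ carrying the same variable, consider the closed walk $\omega=o\,u\,v\,o\,u'\,v'\,o$. As an edge set modulo two it is positive, and its sign does not depend on $\xi$. Attach a disc to $\omega$ as follows. Take $L$ new cycles of length $6(L-3)$, called rows, and join corresponding vertices of consecutive rows. Join a new apex to every vertex of the last row. Join six equally spaced vertices of the first row, in order, to the six positions of $\omega$.

The faces of this disc are induced cycles of lengths $3$, $4$ and $L$, and their sum is $\omega$. Each new edge lies on two faces, and the faces are connected through new edges. So we can give the new edges magnitude one, and charges independent of $\xi$, such that all faces are positive. We can likewise choose their signs so that one fixed face has the sign of $\omega$ and all others have sign $+1$. The signs of the faces then do not depend on $\xi$. Put $K=K^{\xi^*}$.

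\medskip\noindent\emph{Order $L$ determines $K$.} Let a signing $M$ agree with $K$ to order $L$, and switch it so that $M_{ov}=1$ on $G_0$. By \eqref{eq:sum}, $M$ has the same signs as $K$ on all faces, and hence on every $\omega$. So $M$ coincides on $G_0$ with some $K^\xi$. Its clause quadruples are tight, so $\xi=\pm\xi^*$.

On $G_0$, the matrix $K^{-\xi^*}$ is a switching of $K^T$. Thus $M$ and $K$ give the same sign to every positive element of the cycle space of $G_0$. Every positive cycle of $G$ is the sum of such an element and some faces. So $M$ is equivalent to $K$. This shows that $\ell(K)\le L$, and that any signing equivalent to $K$ reveals $\pm\xi^*$.

\medskip\noindent\emph{Order $L+1$ can be simulated.} We claim that every positive cycle $C$ of length at most $L+1$ that is not contained in $G_0$ is a sum of faces. This is clear if $C$ avoids $G_0$. Otherwise, $C$ makes an excursion into a disc between two positions of its walk $\omega$, at cyclic distance $j\in\{1,2,3\}$. The excursion is too short to reach the apex, so it has at least $2+(L-3)j\ge L-1$ edges. Since $2(L-1)>L+1$, there is only one excursion. Modulo faces, we may replace it by $j$ steps of $\omega$. This leaves a positive closed walk in $G_0$ of length at most
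$$(L+1)-2-(L-3)j+j\le3.$$
All triangles of $G_0$ are negative, so this walk vanishes modulo two. The claim follows.

Hence, for $|S|\le L+1$, the sum $c_S(K^\xi)$ does not depend on $\xi$ unless $S$ is a clause quadruple. For a clause quadruple, tightness gives $c_S(K)=1$. Since $L$ is fixed, \eqref{eq:sum} lets us answer every query of order at most $L+1$ in polynomial time without knowing $\xi^*$. Running the assumed algorithm on these answers finds $\pm\xi^*$, and so the satisfying input, with probability at least $2/3$.
\end{proof}

\end{document}
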